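# Fine structure of optimal intensities in the Poisson coverage problem

Claude

*Autonomous unpublished manuscript*

The paper describes the intensity measure that maximises the expected volume of a large window covered by a Poisson process of balls, the mean number of balls per unit volume being kept fixed. For Rayleigh radii and a spherical window of radius $\ell$, in any dimension, the optimal measure lives on finitely many concentric spheres, and their number lies between two constant multiples of $\ell^{4/3}$. For exponential radii it has a smooth positive density beyond a bounded distance from the boundary. If in addition the window is spherical and the dimension is odd and at least three, it consists of a uniform core and infinitely many spheres. For a fixed radius and convex windows, it has no uniform positive lower bound beyond any bounded distance from the boundary.

*Keywords:* Boolean model, optimisation on measures, atomic measures, total positivity, obstacle problem

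## 1. Introduction

Suppose that a given mean number of random balls is to be scattered by a Poisson process so as to cover as much of a window as possible. Molchanov and Zuyev (2002, Sections 3.4 and 7.4) used this convex problem to test their steepest descent algorithm. For discs of fixed or exponentially distributed radius in a square, the computed measures showed several peaks. In a large window the uniform intensity is optimal up to a boundary term, so the optimal value does not tell whether such peaks are real, how many there are, or how far they reach. We know of no earlier answers to these questions.

We answer them for three radius laws, in large windows with a fixed mean number of balls per unit volume.

* **Rayleigh radii** (in the plane, discs of exponentially distributed area). The optimal measure is singular, and its support comes within distance $Ct^{-1/3}$ of every point lying at a large distance $t$ from the boundary. In a ball of radius $\ell$ it lives on $N$ spheres and possibly the centre, where $c\ell^{4/3}\le N\le C\ell^{4/3}$. This four-thirds law, Theorem 3.2, is our main result.
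* **Exponential radii.** The peaks stay in a boundary layer of bounded depth. For a spherical window of odd dimension $d\ge3$, this layer contains infinitely many spheres accumulating on an exactly uniform core.
* **Fixed radius.** In convex windows, the layer in which the intensity drops below any given positive level has unbounded depth.

That analyticity forces optimal measures to be discrete is classical (Smith 1971, see also Lindsay 1983), but this gives no count of the atoms. The exponent $4/3$ was found numerically and heuristically in a different problem, the capacity of an amplitude-constrained Gaussian channel (Mattingly *et al.* 2018, Abbott and Machta 2019). For that problem Dytso *et al.* (2020) proved linear lower and quadratic upper bounds, and Wang *et al.* (2025) improved the lower one to $\ell\sqrt{\log\ell}$. We make no claim about the channel. Like Dytso *et al.* we use total positivity and count zeros of entire functions. The sharp order comes from two further ingredients, a weighted energy estimate and a correlation inequality for Gram determinants.

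Section 5 adapts the energy method for compactly supported solutions (Bernis 1984) to a non-local problem. The accumulation of spheres in Section 6 resembles the accumulation of contact points in optimal control (Robbins 1980). For the related problem of minimising the distance to the nearest random point, see Yu *et al.* (2025) and Pronzato and Zhigljavsky (2026).

Section 2 sets out the optimality conditions. Sections 3 and 4 treat Rayleigh radii, Sections 5 and 6 exponential and related radii, and Section 7 a fixed radius.

## 2. The coverage problem

Let the window $X\subset\mathbb R^d$ be a bounded Borel set of positive volume $|X|$. Each Poisson point is the centre of a ball of independent radius $R$ with finite positive mean volume $v$. Then $k(x)=\mathbf P\{R\ge|x|\}/v$ is a bounded, radially non-increasing probability density. If $\mu$ is $v$ times the intensity measure, minimising the expected uncovered volume means solving

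$$f(\mu)=\int_X e^{-k*\mu(x)}\,dx\to\inf,\qquad \mu\ge0,\quad \mu(\mathbb R^d)=a. \tag{2.1}$$

Projection of $\mu$ onto the closed convex hull of $X$ does not increase $f$, so a minimiser exists by weak compactness.

The gradient $-k*(1_Xe^{-k*\mu})$ is continuous. By the first-order condition (Molchanov and Zuyev 2002, (2.6)), it attains its minimum $-e^{-\Lambda}$ at every point of the support of a minimiser $\mu$. Call $\Lambda$ the *level*, and put

$$\nu=\mu-\Lambda\,dx,\qquad \psi=k*\nu,\qquad \varphi=1-1_Xe^{-\psi},\qquad W=k*\varphi .$$

The condition then reads

$$W\ge0\ \text{ on }\mathbb R^d,\qquad W=0\ \text{ on }\operatorname{supp}\mu. \tag{2.2}$$

It also makes sense for unbounded $X$. The *depth* of a point is its distance from the complement of $X$, and $B_r(x)$ is an open ball, with $B_r=B_r(0)$.

**Throughout, $\mu$ is a minimiser whose level lies in a fixed compact subset of $(0,\infty)$.** Constants $c,C>0$ depend only on this set, on $d$ and on $k$. Part (ii) below shows that this covers large windows with a fixed mean intensity.

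**Lemma 2.1.** *(i) Condition (2.2) implies $\mu(B_1(x))\le C$ for all $x$.*

*(ii) For any minimisers, if $X=tX_0$, $t\to\infty$ and $a/|X|\to\Lambda_0\in(0,\infty)$, then $\Lambda\to\Lambda_0$.*

*(iii) If $\mu_n$ satisfies (2.2) for $X_n$, and $1_{X_n}\to1_X$ locally in $L^1$, then a subsequence converges vaguely to a solution of (2.2) for $X$, and $W_n\to W$ locally uniformly.*

**Proof:** (i) Choose $\rho,\varepsilon>0$ such that $\int_{|y|>\rho}k\le e^{-\Lambda}/2$ and $k\ge\varepsilon$ on $B_{\rho+\varepsilon}$. At $x\in\operatorname{supp}\mu$ we get $e^{-\Lambda}\le e^{-\varepsilon\mu(B_\varepsilon(x))}+e^{-\Lambda}/2$, which bounds $\mu(B_\varepsilon(x))$.

(ii) Let $w=k*\mu$. Comparison with the uniform measure on $X$ gives $\int_Xe^{-w}\le(e^{-\Lambda_0}+o(1))|X|$, while $\int_Xw\le a$. By strict convexity, $w\to\Lambda_0$ in normalised measure on $X$. Integrating the gradient against $\mu$ gives $ae^{-\Lambda}=\int_Xwe^{-w}$, and the claim follows.

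(iii) By (i), along a subsequence the levels converge, $\mu_n\to\mu$ vaguely, and $\varphi_n\to\varphi$ boundedly and locally in $L^1$. Hence $W_n\to W$ locally uniformly and (2.2) passes to the limit. □

Thus $\psi,\varphi,W$ are bounded, and $\varphi/\psi$ lies between two positive constants on $X$. For the non-negative integrable weights $\chi$ used below, (2.2) gives

$$\int\varphi\; k*(\chi\nu)\,dx=\int\chi W\,d\nu=-\Lambda\int\chi W\,dx\le0. \tag{2.3}$$

## 3. Rayleigh radii

In this section and the next, $\mathbf P\{R\ge r\}=e^{-r^2/2}$. Then $k=g_1$, where $g_\sigma$ is the centred Gaussian density with covariance $\sigma I$.

**Theorem 3.1.** *For any window, the support of $\mu$ has zero volume. If $x$ has depth $t\ge C$, then*

$$|\psi(x)|+|\nabla\psi(x)|\le e^{-ct^{2/3}}\qquad\text{and}\qquad \mu\big(B_{Ct^{-1/3}}(x)\big)>0 .$$

**Proof:** The function $W$ is real analytic and tends to 1 at infinity, so its zero set has zero volume.

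*Decay of $\psi$.* Place the point at the origin. Let $\varepsilon$ be small, and define $M,K$ by $K=\varepsilon M$ and $t^2=4KM^2$. Then $K$ is a constant multiple of $t^{2/3}$. Put $\gamma(x)=e^{-|x|^2/(4M^2)}$ and $\tau=1-M^{-2}$. For $\tau\le\sigma\le1$ let

$$u_\sigma(x)=(g_\sigma*\nu)(\sigma x),\qquad F_\sigma=\gamma u_\sigma,\qquad J^2=e^{-K}+\sup_\sigma\|F_\sigma\|_2^2 .$$

Note that $F_1=\gamma\psi$. For $\chi(y)=\exp\{-|y|^2/(2M^2-2)\}$, completing the square gives $k*(\chi\nu)=\tau^{d/2}\gamma F_\tau$. So (2.3) yields

$$\int\gamma\varphi F_\tau\,dx\le0. \tag{3.1}$$

By Lemma 2.1(i), $|F_\sigma(x+iy)|\le C\gamma(x)e^{|y|^2}$. Shifting the contour gives $|\hat F_\sigma(\xi)|\le CM^de^{-|\xi|^2/4}$. Once $t$ is large in terms of $\varepsilon$,

$$\int_{|x|>t}(1+|x|^4)\gamma^2\,dx+\int_{|\xi|^2>4K}|\xi|^4|\hat F_\sigma|^2\,d\xi\le e^{-K}.$$

Therefore $\|\nabla^jF_\sigma\|_2\le CK^{j/2}J$ and $\||x|^jF_\sigma\|_2\le Ct^jJ$ for $j\le2$. Integration by parts gives

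$$\||x|\nabla F_\sigma\|_2^2=d\|F_\sigma\|_2^2-\int|x|^2F_\sigma\Delta F_\sigma\le CM^2K^2J^2 .$$

Since $\partial_\sigma u_\sigma=\Delta u_\sigma/(2\sigma^2)+x\cdot\nabla u_\sigma/\sigma$, these bounds imply $\|\partial_\sigma F_\sigma\|_2\le CMKJ$. Hence $\|F_\sigma-F_1\|_2\le C\varepsilon J$, with $C$ independent of $\varepsilon$.

As $B_t\subset X$, we have $\|\gamma\varphi\|_2\le CJ$, and (3.1) gives

$$c\|F_1\|_2^2\le Ce^{-K}+\int\gamma\varphi(F_1-F_\tau)\le Ce^{-K}+C\varepsilon J^2 .$$

Also $J\le e^{-K/2}+\|F_1\|_2+C\varepsilon J$. Fixing $\varepsilon$ small yields $J\le Ce^{-K/2}$. Fourier inversion, split at $|\xi|^2=4K$, now bounds $|\psi(0)|+|\nabla\psi(0)|$ by $Ce^{-K/4}$.

*Holes.* Take a real Schwartz function $h$ with compactly supported Fourier transform, so concentrated near 0 that $\Theta=(1-|x|^2)h^2$ has positive integral. Put $\theta(x)=\Theta(x/\rho)e^{-|x|^2/4}$, which is non-positive outside $B_\rho$. If $\rho$ is small and $\mu(B_\rho)=0$, then $\int\theta\,d\nu\le-c\rho^d$.

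On the other hand,

$$e^{i\xi\cdot x-|x|^2/4}=2^{d/2}e^{|\xi|^2}\;k*\big(e^{2i\xi\cdot x-|x|^2/2}\big).$$

Thus $\theta=k*\theta_0$ with $|\theta_0(x)|\le Ce^{C/\rho^2-|x|^2/2}$. By the first part,

$$\Big|\int\theta\,d\nu\Big|=\Big|\int\theta_0\psi\,dx\Big|\le Ce^{C/\rho^2-ct^{2/3}}.$$

This is a contradiction when $\rho$ is a large multiple of $t^{-1/3}$. □

**Theorem 3.2.** *Let $X=B_\ell\subset\mathbb R^d$, where $d\ge1$ and $\ell\ge C$. The minimiser is unique. Apart from a possible atom at the centre, it is a sum of non-zero uniform measures on $N$ concentric spheres, and*

$$c\,\ell^{4/3}\le N\le C\ell^{4/3}.$$

For $d=1$ a sphere is a pair of points.

**Proof, except for the upper bound:** Strict convexity determines $k*\mu$ on $X$, hence everywhere by analyticity. So $\mu$ is unique and radial. We regard radial functions as functions of the radius. Since $k$ is strictly decreasing, $W'>0$ on $[\ell,\infty)$. The analytic function $W\ge0$ thus has finitely many zeros, all in $[0,\ell)$.

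Let $r_1<\dots<r_N$ be the positive radii that carry mass. Put $r_0=0$, and $r_j=\ell$ for $j>N$. Theorem 3.1 gives $r_{j+1}-r_j\le C(1+\ell-r_j)^{-1/3}$, which proves the lower bound. It also gives

$$\sum_j(r_{j+1}-r_j)^2\le C\ell^{2/3},\qquad \int_0^\ell|\psi'|\,dr\le C. \tag{3.2}$$

The upper bound is deduced from (3.2) in the next section. □

## 4. The upper bound on the number of spheres

### 4.1. *Reduction to a half-line*

For a radial function $F$ put $\tilde F(r)=r^{(d-1)/2}F'(r)$, so that $\partial_1F(x)=x_1|x|^{-(d+1)/2}\tilde F(|x|)$. On functions of the form $x_1|x|^{-(d+1)/2}g(|x|)$, the operator $\Delta/2$ acts as $g\mapsto g''/2-Ug$, where $U(r)=(d^2-1)/(8r^2)$. Convolution with $k$ therefore acts on $g$ through the symmetric kernel

$$q(r,s)=\sqrt{rs}\;e^{-(r^2+s^2)/2}I_{d/2}(rs).$$

This is the time-one transition density of Brownian motion killed at 0 and at the convex rate $U$. Write $q_s=q(\cdot,s)$.

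For strictly increasing vectors $\alpha,z\in(0,\infty)^n$, the formula of Karlin and McGregor (1959) gives

$$P(\alpha,z):=\det[q(\alpha_i,z_j)]=(2\pi)^{-n/2}e^{-|\alpha-z|^2/2}\,\Phi(\alpha,z),$$

$$\Phi(\alpha,z)=\mathbf E\Big[1\{0<\omega_1<\dots<\omega_n\}\exp\Big\{-\sum_i\int_0^1U(\omega_i(\tau))\,d\tau\Big\}\Big].$$

Here the $\omega_i$ are independent Brownian bridges from $\alpha_i$ to $z_i$. In particular $P>0$, that is, $q$ is strictly totally positive. Two standard consequences are needed (Karlin 1968). A non-trivial combination of $n$ functions $q_s$ has at most $n-1$ positive zeros. A non-zero continuous function on $[0,\ell]$ that is orthogonal to $n$ functions $q_s$ changes sign at least $n$ times.

### 4.2. *A correlation inequality*

Let $b$ be a positive $C^1$ function on $[0,\ell]$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $H=L^2([0,\ell],b\,dr)$. Put $D(\alpha,\beta)=\det[\langle q_{\alpha_i},q_{\beta_j}\rangle]$.

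**Lemma 4.1.** *Let $\alpha,\beta\in(0,\infty)^n$ be strictly increasing, with $\alpha_i\le\beta_{i+p}$ and $\beta_i\le\alpha_{i+p}$ for all $i\le n-p$. Then*

$$D(\alpha,\beta)\ge\exp\Big\{-\frac{|\alpha-\beta|^2}{4}-p\int_0^\ell\frac{|b'|}{b}\,dr\Big\}\sqrt{D(\alpha,\alpha)D(\beta,\beta)} .$$

**Proof:** By the Cauchy–Binet formula,

$$D(\alpha,\beta)=\int_{0<z_1<\dots<z_n<\ell}P(\alpha,z)P(\beta,z)\prod_ib(z_i)\,dz .$$

Let $Q_{\alpha\beta}$ be the probability law of $z$ proportional to the integrand. It is the law at time 1 of ordered bridges from $\alpha$ to $\beta$ on $[0,2]$, weighted by $U$ as above and by $b1_{[0,\ell]}$ at time 1.

Impose the ordering and the weights on a finite grid of times only. The density of the paths is then a product of Gaussian increments, functions of single variables, and indicators of inequalities between two variables. It is thus multivariate totally positive of order two (MTP$_2$), jointly in the paths, their endpoints and any floor or ceiling. Marginals of such densities are MTP$_2$, and their conditional laws increase stochastically with the conditioning variables (Karlin and Rinott 1980). Both properties survive refinement of the grid. Hence $P$ is MTP$_2$, and

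(M) the weighted ordered bridges increase stochastically when their endpoints, floor or ceiling are raised.

For unweighted bridges, (M) is the monotonicity used by Corwin and Hammond (2014).

*The matrix $S=[\partial_{\alpha_i}\partial_{z_j}\log P]$ has norm at most one.* Its entries are non-negative by MTP$_2$. Raising all $\alpha_i$ by $\varepsilon$ adds $\varepsilon(1-\tau)$ to each bridge. So $\Phi(\alpha,z)/\Phi(\alpha+\varepsilon\mathbf 1,z)$ is the mean, for weighted ordered bridges from $\alpha+\varepsilon\mathbf 1$ to $z$, of

$$1\{\omega_1(\tau)>\varepsilon(1-\tau)\text{ for all }\tau\}\,\exp\sum_i\int_0^1\big[U(\omega_i)-U(\omega_i-\varepsilon(1-\tau))\big]d\tau .$$

This functional is increasing because $U$ is convex, so the ratio increases with $z$ by (M). Hence $\sum_i\partial_{\alpha_i}\partial_{z_j}\log\Phi\le0$, and the column sums of $S$ are at most one. By symmetry of $P$ so are the row sums. Therefore $\|S\|\le1$.

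*The case $b=1$.* By Prékopa's theorem, $\Phi(\alpha,\cdot)$ is log-concave. So $Q_{\alpha\beta}$ has a log-concave density with respect to $e^{-|z|^2}dz$. The inequality of Brascamp and Lieb (1976) gives $\operatorname{Var}g\le\frac12\mathbf E|\nabla g|^2$ under this law.

Put $w=\beta-\alpha$, $\alpha^s=\alpha+sw$ and $h_s(z)=\partial_s\log P(\alpha^s,z)$. Then $|\nabla h_s|=|S^\top w|\le|w|$, so under $Q_{\alpha^s\alpha^t}$

$$\partial_s\partial_t\log D(\alpha^s,\alpha^t)=\operatorname{Cov}(h_s,h_t)\le|w|^2/2 .$$

Integration over $[0,1]^2$ proves the lemma for $b=1$.

*General $b$.* Let $n_r=\#\{i:z_i\le r\}$. We claim that, for any positive weight, the means of $n_r$ under $Q_{\alpha\beta}$ and $Q_{\alpha\alpha}$ differ by at most $p$. Apply (M) three times. The lowest $n-p$ paths of either system are stochastically below the system obtained by deleting its top $p$ paths. By the hypothesis on the endpoints, that system is below the other system with its bottom $p$ paths deleted. This in turn is below the top $n-p$ paths of the other system. The claim follows, and it holds for $Q_{\beta\beta}$ as well.

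Now use the weights $b^\theta$, $0\le\theta\le1$. Then

$$\frac{d}{d\theta}\log D(\alpha,\beta)=n\log b(\ell)-\int_0^\ell\frac{b'(r)}{b(r)}\,\mathbf E_{\alpha\beta}\,n_r\,dr .$$

So the $\theta$-derivative of $\log\big(D(\alpha,\beta)/\sqrt{D(\alpha,\alpha)D(\beta,\beta)}\big)$ is at most $p\int|b'|/b$ in absolute value. Integrating in $\theta$ finishes the proof. □

### 4.3. *Completion of the proof of Theorem 3.2*

Take $b=e^{-\psi}$. Inside $X$ we have $\varphi'=b\psi'$, and $\varphi$ jumps by $b(\ell)$ at $\ell$. Differentiating $W=k*\varphi$ therefore gives

$$\tilde W(y)=\langle q_y,\tilde\psi\rangle+\ell^{(d-1)/2}b(\ell)\,q(y,\ell). \tag{4.1}$$

*Test points.* In each gap $(r_j,r_{j+1})$, $1\le j<N$, choose a point where $W'>0$ and then a point where $W'<0$. This gives $y_1<\dots<y_n$, with $n=2N-2$ and $(-1)^{i-1}\tilde W(y_i)>0$.

We can arrange that $\tilde W(y_{i_0})\ge c$ for some $i_0$. Fix a constant $t_0$ so large that some sphere has depth less than $t_0$. For large $\ell$, the maximum of $W$ over the depths in $[t_0,t_0+1]$ is at least $c$. Otherwise Lemma 2.1(iii) would produce a solution on a half-space whose analytic $W$ vanishes on a slab, although it tends to 1 far outside the half-space. The maximum lies in a gap of bounded length, so the mean value theorem provides $y_{i_0}$.

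*A distance estimate.* Fix $1\le m<N$ and a small $\varepsilon>0$. Let $\alpha$ be the increasing vector formed by $\varepsilon$ and the pairs $r_j,r_j+\varepsilon$ for $1\le j\le N$, $j\ne m,m+1$. It has $n-1$ entries. Let $E_\varepsilon$ be the span of the $q_{\alpha_i}$, let $y^{(i)}$ be $y$ with $y_i$ deleted, and put

$$h=\sum_{i=1}^n(-1)^{i-1}D(\alpha,y^{(i)})\,q_{y_i}.$$

For $g\in H$, the number $\langle h,g\rangle$ is the determinant of inner products of $(g,q_{\alpha_1},\dots,q_{\alpha_{n-1}})$ with $(q_{y_1},\dots,q_{y_n})$. So $h\perp E_\varepsilon$, and the Cauchy–Schwarz inequality for Gram determinants gives

$$|\langle h,g\rangle|\le\sqrt{D(\alpha,\alpha)D(y,y)}\;\operatorname{dist}(g,E_\varepsilon). \tag{4.2}$$

By total positivity, $h$ changes sign $n-1$ times in $(0,\ell)$ and has no further positive zero. At infinity it has the sign of its last coefficient, which is negative. Thus $h(\ell)<0$.

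Write $\beta=y^{(i_0)}$. By (4.1),

$$\langle h,\tilde\psi\rangle=\sum_iD(\alpha,y^{(i)})\,|\tilde W(y_i)|-\ell^{(d-1)/2}b(\ell)h(\ell)\ge c\,D(\alpha,\beta).$$

Moreover $D(y,y)\le\|q_{y_{i_0}}\|_H^2D(\beta,\beta)\le CD(\beta,\beta)$.

Both $\alpha_i$ and $\beta_i$ lie in $[r_j,r_{j+3}]$, where $j=\lfloor i/2\rfloor$. So Lemma 4.1 applies with $p=6$, and (3.2) bounds its exponent. Together with (4.2), this gives

$$\operatorname{dist}(\tilde\psi,E_\varepsilon)\ge\frac{c\,D(\alpha,\beta)}{\sqrt{D(\alpha,\alpha)D(\beta,\beta)}}\ge e^{-C\ell^{2/3}}. \tag{4.3}$$

*Counting zeros.* Let $\mu_j$ be the uniform probability on the sphere of radius $r_j$, with $\mu_0=\delta_0$, and let $e_j=\widetilde{k*\mu_j}$. Then $\tilde\psi=\sum_{j=0}^Nc_je_j$ with $0\le c_j\le C\ell^d$.

For $j\ge1$, $e_j$ is a multiple of $\partial_s(s^{(d-1)/2}q_s)$ at $s=r_j$, and $e_0$ is a limit of multiples of $q_\varepsilon$. So each $e_j$ with $j\ne m,m+1$ is a limit of elements of $E_\varepsilon$ as $\varepsilon\to0$. By (4.3), there is a unit vector $g\in H$ orthogonal to all these $e_j$ such that $\langle g,\tilde\psi\rangle\ge e^{-C\ell^{2/3}}$.

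Put $G(x)=x_1|x|^{-(d+1)/2}(bg)(|x|)$ on $X$ and $G=0$ elsewhere, so that $\|G\|_2\le C$. Let $Z(r)$ be the mean of $\partial_1(k*G)(r\omega)$ over unit vectors $\omega$. Then $Z$ is entire, $|Z(\zeta)|\le Ce^{(\operatorname{Im}\zeta)^2}$, and $\langle g,e_j\rangle$ is a fixed non-zero multiple of $Z(r_j)$.

Hence $Z(r_j)=0$ for $j\ne m,m+1$, while $|Z(r_*)|\ge e^{-C\ell^{2/3}}$ for some $r_*\in\{r_m,r_{m+1}\}$. Jensen's formula on the disc of radius $2\ell^{1/3}$ about $r_*$ shows that at most $C\ell^{2/3}$ radii lie within distance $\ell^{1/3}$ of $r_*$.

Since $m$ is arbitrary and the gaps are bounded, every interval of length $\ell^{1/3}/2$ contains at most $C\ell^{2/3}$ radii. Thus $N\le C\ell^{4/3}$. □

## 5. Exponential radii: a boundary layer of bounded depth

Assume that $1/\hat k$ is smooth and that, for some $s>d$ and all multi-indices $\alpha$,

$$1/\hat k(\xi)\ge c(1+|\xi|)^s,\qquad|\partial^\alpha(1/\hat k)(\xi)|\le C_\alpha(1+|\xi|)^{s-|\alpha|}. \tag{5.1}$$

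**Example 5.1.** Let $E$ be standard exponential and let $\Gamma$ be an independent gamma variable of shape $m-d/2>0$. For $R=2\sqrt{E\Gamma}$ we have $\hat k(\xi)=(1+|\xi|^2)^{-m}$, so (5.1) holds. The case $m=(d+1)/2$ is the standard exponential radius.

**Theorem 5.1.** *Under (5.1) there is a constant $t_0$ such that, for any window, $\mu$ has a smooth positive density on the set of points of depth $t>t_0$. This density is $\Lambda+O(t^{-n})$ for every $n$. It equals $\Lambda$ if $1/\hat k$ is a polynomial, in particular for exponential radii in odd dimension.*

**Proof:** Let $L$ be the operator with symbol $1/\hat k$, so that $LW=\varphi$ and $L\psi=\nu$. The kernels of $k$ and $L$ are smooth away from the origin and decrease rapidly with all derivatives. The derivatives of order $j$ of the kernel of $L$ are $O(|x|^{-d-s-j})$ (Stein 1993, Chapter VI). Place the origin at depth $t$. Below, $o(1)$ refers to $t\to\infty$, uniformly in the window.

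*Step 1: $\psi(0)=o(1)$.* Take $\chi(x)=(1+|x|^2/M^2)^{-d}$. Taylor's formula and Lemma 2.1(i) give

$$k*(\chi\nu)=\chi\psi+\sum_{1\le|\alpha|\le d}\partial^\alpha\chi\cdot(h_\alpha*\psi)+O(M^{-d-1}\chi).$$

Here $\hat h_\alpha$ is a multiple of $\partial^\alpha\hat k/\hat k$. This symbol has negative order, so $h_\alpha$ is integrable against every polynomial weight. Since $|\partial^\alpha\chi|\le C\chi/M$, (2.3) yields

$$\int\chi\psi^2\le\frac CM\int\chi\psi^2+\frac CM+C\int_{X^c}\chi .$$

Take first $M$ and then $t$ large. The functions $\psi$ are equicontinuous, so $\psi(0)=o(1)$. Hence $\psi,\varphi,W$ are $o(1)$ on every fixed ball.

*Step 2: localisation.* Choose a smooth $G$ with bounded derivatives of all positive orders, such that $\frac12\le G'\le2$ and $G(u)=-\log(1-u)$ near 0. Then $\nu=LG(\varphi)+o(1)$ on $B_1$.

Let $0\le\eta\le1$ be smooth, supported in $B_1$ and equal to 1 on $B_{1/2}$. Put $\rho_j=16^{-j}$ and

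$$W_j=\eta(\cdot/\rho_j)W,\qquad \varphi_j=\varphi-LW_j,\qquad V_j(x)=\rho_j^{-2s}W_j(\rho_jx),\qquad \epsilon_j=\|V_j\|_{H^s}^2+\|V_j\|_1 .$$

By Step 1, $\epsilon_0=o(1)$. Also $\varphi_0=L((1-\eta)W)$ is $o(1)$ with its derivatives on $B_{1/4}$. Elsewhere it is the sum of the bounded, locally small function $\varphi$ and a function of small $L^2$ norm. So $LG(\varphi_0)=o(1)$ on $B_{1/8}$.

We claim that, as long as $\sum_{i<j}\sqrt{\epsilon_i}\le1$,

$$|\nu-L(G(\varphi)-G(\varphi_j))|\le o(1)+C\sum_{i<j}\sqrt{\epsilon_i}\quad\text{on }B_{\rho_j/8}. \tag{5.2}$$

Indeed, $\varphi_{i+1}-\varphi_i=L(W_i-W_{i+1})$, and $W_i-W_{i+1}$ vanishes on $B_{\rho_{i+1}/2}$. Work in the variable $x/\rho_{i+1}$ and fix an integer $n>s+d$. Then $\rho_{i+1}^{-s}(\varphi_{i+1}-\varphi_i)$ has norm at most $C\sqrt{\epsilon_i}$ both in $L^2(\mathbb R^d)$ and in $C^n(B_{1/4})$. Summing the earlier increments shows that $\varphi_i$ is bounded in $C^n(B_{1/4})$. Therefore

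$$G(\varphi_{i+1})-G(\varphi_i)=(\varphi_{i+1}-\varphi_i)\int_0^1G'\big(\varphi_i+u(\varphi_{i+1}-\varphi_i)\big)\,du$$

obeys the same two bounds. Splitting this difference with a cut-off shows that its image under $L$ is at most $C\sqrt{\epsilon_i}$ on $B_{\rho_{i+1}/8}$. Summation over $i<j$ proves (5.2).

*Step 3: iteration.* Suppose that the right-hand side of (5.2) is at most $\Lambda/2$. Write $G(\varphi)-G(\varphi_j)=\beta LW_j$, where $\frac12\le\beta\le2$. Let $\zeta=\eta(8\,\cdot)$, and integrate $\zeta^2(\cdot/\rho_j)W$ against $\nu$. Using (2.2) and rescaling, we obtain

$$\int L_j(\zeta^2V_j)\,\beta\,L_jV_j\,dx+\frac\Lambda2\int\zeta^2V_j\,dx\le0,$$

where $L_j$ has symbol $\lambda_j(\xi)=\rho_j^s/\hat k(\xi/\rho_j)$.

Uniformly in $j$ we have $c|\xi|^s\le\lambda_j(\xi)\le C(1+|\xi|)^s$ and $|\nabla\lambda_j(\xi)|\le C(1+|\xi|)^{s-1}$. By Young's inequality on the Fourier side, the commutators $[L_j,\zeta]$ are uniformly bounded from $H^{s-1}$ to $L^2$. Hence

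$$\|\zeta V_j\|_{H^s}^2+\int\zeta^2V_j\,dx\le C\|V_j\|_{H^s}\|V_j\|_{H^{s-1}} .$$

The left-hand side is at least $c\epsilon_{j+1}$, because $\zeta=1$ on $B_{1/16}$. Interpolate $H^{s-1}$ between $H^s$ and $H^{-d}\supset L^1$. With $\theta=1/(s+d)$, this gives

$$\epsilon_{j+1}\le C\epsilon_j^{1+\theta/2}.$$

If $t$ is large, induction now yields $\epsilon_{j+1}\le\epsilon_j/4$ for all $j$, and keeps the right-hand side of (5.2) below $\Lambda/2$. Then $\int_{B_{\rho_j/2}}W\le\rho_j^{d+2s}$, so $W(0)=0$.

*Step 4.* We have shown that $W$ vanishes beyond a bounded depth. There $\varphi=LW$ is smooth and decreases, with all derivatives, faster than any power of the depth. The same follows for $\psi=-\log(1-\varphi)$, and then for $\nu=L\psi$. If $L$ is a differential operator, all three vanish there. □

## 6. Infinitely many spheres

**Theorem 6.1.** *Let $\hat k(\xi)=(1+|\xi|^2)^{-m}$ with an integer $m\ge2$, $m>d/2$. Let $X=B_\ell$ with $\ell\ge C$. The minimiser is unique, and for some $T\in[\ell-C,\ell)$ it is the sum of $\Lambda\,dx$ on $B_T$ and of non-zero uniform measures on infinitely many spheres. Their radii lie in $[T,\ell)$ and accumulate only at $T$.*

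This covers exponential radii in odd dimension $d\ge3$, and the planar laws of Example 5.1 with integer $m\ge2$.

**Proof:** Put $A=1-\Delta$, so that $L=A^m$. As in Theorem 3.2, the support of $\mu$ lies in the open ball $X$, and $\psi$ is unique on $X$. Hence $\nu=A^m\psi$ is unique there, and $\mu$ is radial. Let $B_T$ be the largest centred ball on which $W=0$. By the proof of Theorem 5.1, $T\ge\ell-C$, and $\varphi,\psi,\nu$ vanish on $B_T$.

Suppose that zeros of $W\in C^{2m-1}$ accumulate at a radius $r>T$. By Rolle's theorem, its derivatives of order less than $2m$ vanish at $r$. So $L(W1_{B_r})=\varphi1_{B_r}$, and

$$0\le\int_{B_r}\varphi\psi\,dx=\int_{B_r}W\,d\nu=-\Lambda\int_{B_r}W\,dx .$$

This contradicts the choice of $T$. It remains to show that infinitely many spheres carry mass.

Say that a radial measure has an *alternation* of length $j$ if it takes non-zero values of alternating sign on some sets of radii $I_1<\dots<I_j$. We use the following fact.

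(A) *Let $g$ be bounded, continuous, radial and zero on $B_T$, and let $Ag$ be a measure. If $g$ has an alternation of length $j$, then $Ag$ has one of length $j+1$ with the same last sign.*

To prove it, note that by the maximum principle $Ag$ takes the sign of $g$ somewhere in each maximal interval on which $g\ne0$. This gives length $j$. Suppose that $g>0$ on the first interval used. If $g$ is negative somewhere earlier, we gain one term. Otherwise, let $Ag$ be positive on a set inside that interval whose infimum $r$ satisfies $g(r)>0$. Then $Ag$ has negative mass before $r$, since $\Delta g\le g$ on $B_r$ would force $g(r)=0$ by Gronwall's inequality. This proves (A).

Now suppose that only the radii $t_1<\dots<t_n$ in $(T,\ell)$ carry mass. Put $t_0=T$ and $t_{n+1}=\infty$. Then $\nu$ has no alternation longer than $2n+2$.

At each of $t_0,\dots,t_n$ we have $W=W'=0$. The two arguments just given show that $AW$ is first negative and then positive in each $(t_i,t_{i+1})$. So $AW$ has an alternation of length $2n+2$ ending with a plus. Applying (A) $m-1$ times gives one of length $2n+m+1$ for $\varphi$.

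Since $\varphi=1$ outside $X$, all its terms but the last can be taken in $X$, where $\psi$ has the sign of $\varphi$. So $\psi$ has an alternation of length $2n+m$. Applying (A) $m$ more times gives length $2n+2m>2n+2$ for $\nu$, a contradiction. □

## 7. Fixed radius

For balls of fixed radius, $\hat k$ has real zeros and the conclusion of Theorem 5.1 fails.

**Theorem 7.1.** *Let $R=1$ and $X=\ell X_0$, where $X_0$ is a convex body. For every $\delta>0$ and $t>0$ there is an $\ell_0$ such that, for $\ell\ge\ell_0$, no minimiser satisfies $\mu\ge\delta\,dx$ on the set of points of depth greater than $t$.*

Let $\kappa(u)$ be the one-dimensional marginal of $k$, a multiple of $(1-u^2)^{(d-1)/2}$ on $[-1,1]$. Its Fourier transform is a multiple of $\xi^{-d/2}J_{d/2}(\xi)$. All zeros $\xi_n$ of this entire function are real and simple, and $\sum\xi_n^{-2}<\infty$ (Watson 1944, Chapter 15). The next lemma belongs to the theory of mean periodic functions (Schwartz 1947).

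**Lemma 7.2.** *Let $g,g',g''$ be bounded and continuous, and let $\kappa*g=0$ on $[t,\infty)$. Then $g$ agrees on $[t-1,\infty)$ with a uniformly almost periodic function.*

**Proof:** Take $t=0$ and $g_+=g1_{[-1,\infty)}$. Since $\kappa*g_+$ is supported in $[-2,0]$, the transform $\hat g_+=\widehat{\kappa*g_+}/\hat\kappa$ extends meromorphically from the lower half-plane, with at most simple poles at the $\xi_n$. Put $c_n=\lim_{y\downarrow0}y\,\hat g_+(\xi_n-iy)$. Two integrations by parts give $|c_n|\le\|g''\|_\infty\xi_n^{-2}$.

The bounded function $F(u)=g(u)-\sum c_ne^{i\xi_nu}$ also satisfies $\kappa*F=0$ on $[0,\infty)$, and $\hat F_+$ has no poles. It is an entire quotient of functions of exponential type, and so has exponential type by Lindelöf's theorem. By the Paley–Wiener theorem, $e^{-u}F_+(u)$ has compact support. If $F_+\ne0$, Titchmarsh's convolution theorem gives $\sup\operatorname{supp}F_++1=\sup\operatorname{supp}(\kappa*F_+)\le0$, which is impossible. □

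**Proof of Theorem 7.1:** Suppose that the claim fails along a sequence $\ell\to\infty$. Centre the windows at a boundary point where $X_0$ has a tangent plane. Lemma 2.1(iii) gives a solution of (2.2) for the half-space $\Pi=\{x_1>0\}$, with $\mu\ge\delta\,dx$ on $\{x_1>t\}$.

*Reduction to one variable.* Let $d\ge2$, and denote translation by $h\in\partial\Pi$ with a superscript. Take a cut-off $\chi$ equal to 1 on $B_\rho$ and zero off $B_{2\rho}$, with $|\nabla\chi|\le C/\rho$. By (2.2),

$$\int(\varphi-\varphi^h)\;k*\big(\chi^2(\mu-\mu^h)\big)\,dx=\int\chi^2(W-W^h)\,d(\mu-\mu^h)\le0 .$$

The convolution equals $\chi^2(\psi-\psi^h)+O(\chi/\rho+\rho^{-2})$ and vanishes off $B_{2\rho+1}$. Also $\varphi=\varphi^h$ off $\Pi$. Young's inequality gives

$$\int_{\Pi\cap B_\rho}|\psi-\psi^h|^2\,dx\le C\rho^{d-2}.$$

So the integral of $|\psi-\psi^h|^2$ over $\Pi\cap B_n(y)$, averaged over $y\in\partial\Pi\cap B_{\rho/2}$, tends to zero as $\rho\to\infty$. Use a countable dense set of $h$ and pass to a limit of suitable translates. We obtain a solution for which $\psi|_\Pi$, $\varphi$ and $W$ depend on $x_1$ only.

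Averaging $\mu$ along $\partial\Pi$ and taking a vague limit changes none of these three functions. We may thus assume that $d=1$ and $X=(0,\infty)$, with kernel $\kappa$ and $\mu\ge\delta\,du$ on $(t,\infty)$.

*Backward propagation.* Apply (2.3) with $\chi=1$ on $[0,n]$, decreasing linearly to zero within unit distance. This gives $\int_1^{n-1}\varphi\psi\le C$, so $\varphi\in L^2(0,\infty)$.

By (2.2), $\kappa*\varphi=W=0$ on $(t,\infty)$. Apply Lemma 7.2 to mollifications of $\varphi$. A square integrable almost periodic function vanishes, so $\varphi=0$ on $(t-1,\infty)$. If $t<1$, this contradicts $\varphi=1$ on $(-\infty,0)$.

Otherwise $\kappa*\nu=\psi=0$ on $(t-1,\infty)$. Apply the lemma to mollifications of $\nu$. An almost periodic function that is at least $\delta-\Lambda$ on a half-line is so everywhere. Hence $\mu\ge\delta\,du$ on $(t-2,\infty)$. We may replace $t$ by $t-2$ and repeat, and after finitely many steps we reach $t<1$. □

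Two questions are not settled here. Theorem 7.1 does not decide whether, for a fixed radius, $\mu$ tends vaguely to $\Lambda\,dx$ far from the boundary. Theorem 6.1 does not cover exponential radii in even dimension, where $L$ is non-local.

## References

Abbott M.C. and Machta B.B. 2019. A scaling law from discrete to continuous solutions of channel capacity problems in the low-noise limit. J. Stat. Phys. 176: 214–227.

Bernis F. 1984. Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N. Comm. Partial Differential Equations 9: 271–312.

Brascamp H.J. and Lieb E.H. 1976. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22: 366–389.

Corwin I. and Hammond A. 2014. Brownian Gibbs property for Airy line ensembles. Invent. Math. 195: 441–508.

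Dytso A., Yagli S., Poor H.V., and Shamai S. 2020. The capacity achieving distribution for the amplitude constrained additive Gaussian channel: An upper bound on the number of mass points. IEEE Trans. Inform. Theory 66: 2006–2022.

Karlin S. 1968. Total Positivity. Stanford University Press, Stanford.

Karlin S. and McGregor J. 1959. Coincidence probabilities. Pacific J. Math. 9: 1141–1164.

Karlin S. and Rinott Y. 1980. Classes of orderings of measures and related correlation inequalities. I. J. Multivariate Anal. 10: 467–498.

Lindsay B.G. 1983. The geometry of mixture likelihoods: A general theory. Ann. Statist. 11: 86–94.

Mattingly H.H., Transtrum M.K., Abbott M.C., and Machta B.B. 2018. Maximizing the information learned from finite data selects a simple model. Proc. Natl. Acad. Sci. USA 115: 1760–1765.

Molchanov I. and Zuyev S. 2002. Steepest descent algorithms in a space of measures. Statist. Comput. 12: 115–123.

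Pronzato L. and Zhigljavsky A. 2026. Optimal random quantisers for spherically symmetric distributions. arXiv:2610.11772.

Robbins H. 1980. Junction phenomena for optimal control with state-variable inequality constraints of third order. J. Optim. Theory Appl. 31: 85–99.

Schwartz L. 1947. Théorie générale des fonctions moyenne-périodiques. Ann. of Math. 48: 857–929.

Smith J.G. 1971. The information capacity of amplitude- and variance-constrained scalar Gaussian channels. Inform. Control 18: 203–219.

Stein E.M. 1993. Harmonic Analysis. Princeton University Press, Princeton.

Wang H., Barletta L., and Dytso A. 2025. An improved lower bound on cardinality of support of the amplitude-constrained AWGN channel. Preprint.

Watson G.N. 1944. A Treatise on the Theory of Bessel Functions. 2nd edn. Cambridge University Press, Cambridge.

Yu D., Henderson S.G., and Pasupathy R. 2025. Frank-Wolfe recursions for the emergency response problem on measure spaces. arXiv:2507.09808.
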